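# Reciprocity and degrees of freedom in entanglement assisted Gaussian interference networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classical single hop Gaussian networks with fixed, known gains and unicast messages, whose terminals may share entanglement. We prove that unlimited entanglement among all terminals makes every such network reciprocal to within one bit. When all links and messages are reversed, each message loses less than one bit of rate per real antenna of its original source, whatever the gains, the power and the number of users. Without entanglement, reciprocity fails by an unbounded factor. For every $\delta>0$ we give a single antenna interference channel with integer gains in which all users simultaneously get $1/2-\delta$ degrees of freedom, while in the reversed channel they cannot all get more than $\delta$. Finally, we consider the $K$-user symmetric interference channel whose direct gain is an integer $\lambda\ge3$ times its cross gain. It has at most $\lambda^2$ degrees of freedom in total without entanglement, and at least $K/45$ if the transmitters share GHZ-type states. Both unassisted upper bounds remain valid when every transmitter shares independent entanglement with every receiver.

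## 1 Introduction

A wireless link has the same gain in both directions, so it is natural to ask whether a network supports the same rates when its transmitters and receivers exchange roles. Several positive results are known. Gaussian multiple access and broadcast channels are dual under a sum power constraint [1, 2]. Linear codes for linear deterministic networks can be reversed [3], and so can linear interference alignment schemes [4]. The many-to-one and one-to-many interference channels are approximately reciprocal [5]. These arguments depend on a special network or a special class of codes. For wired networks, Dougherty and Zeger [6] showed that exact solvability need not survive reversal. We know of no earlier theorem or counterexample covering arbitrary codes on general Gaussian interference channels, even for the degrees of freedom (DoF), the slope of the rate at high power.

A second question is what prior entanglement does for such networks. It does not increase the capacity of a classical point-to-point channel [7]. Sen [8] proved a Han-Kobayashi inner bound for quantum interference channels with *cis* entanglement, which joins each sender to its own receiver. He also pointed to *trans* entanglement, which joins a sender to the other receiver, but set it aside as unnatural. Entanglement between senders is known to help on discrete channels built from nonlocal games [9, 10, 11]. Yao and Jafar found gains, some unbounded, on channels whose state is known to the transmitters [12, 13]. They also showed that general non-signalling correlations increase the DoF of broadcast networks whose gains are unknown to the transmitter [14]. These results do not address the standard interference channel with fixed, known gains.

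That channel has a delicate classical theory. With $K\ge2$ single antenna users it has $K/2$ DoF for almost all gains [15]. It has strictly fewer when $K\ge3$ and all gains are non-zero rationals [16]. The exact value is governed by entropies of sums of independent random variables [17], and good codes are generally not linear over the reals.

In this paper we show that the two questions are connected. We prove three main results.

1. With unlimited entanglement among all terminals, every single hop Gaussian network with unicast messages is reciprocal to within $0.91$ bits per message and per real antenna of its source (Theorem 2). For linear deterministic networks, reciprocity is exact and has a one-shot form (Theorem 1).
2. Without entanglement, or with only cis and trans entanglement, the symmetric DoF of an interference channel and of its reciprocal can differ by an arbitrarily large factor (Theorem 3). Entanglement among all terminals closes this gap.
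3. For the symmetric interference channel with a fixed integer gain ratio $\lambda\ge3$, entanglement among the transmitters multiplies the total DoF by a factor of order $K$ (Theorem 4). No larger order is possible.

To reverse a code, we run it in superposition and take its final state as the entangled resource. The old receivers write new messages into phases and measure their channel outputs in the Fourier basis. This leaves unwanted phases at the old transmitters, and the reciprocal channel delivers a noisy copy of exactly the linear combinations needed to remove them.

Several ingredients have appeared before. Time reversal of entanglement assisted protocols was studied for unitary gates by Harrow and Shor [18]. Fourier measurement followed by phase correction was used in quantum network coding by Kobayashi *et al* [19]. A decoder acting on a superposition of Gaussian noise, followed by a Fourier transform, is the mechanism of Regev's reduction [20]. Theorems 3 and 4 use the digit alignment of Cadambe, Jafar and Shamai [21]. Theorem 4 combines it with the addition of phases on a GHZ state [22] and with Fourier bases on Cantor sets of the kind found by Jorgensen and Pedersen [23].

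### 1.1 Organisation of the paper

Section 2 fixes the model and collects standard facts. Section 3 proves our two tools, a reversal lemma for inner bounds and a splitting lemma for outer bounds. Section 4 proves reciprocity, and Section 5 proves the two separations for interference channels. Section 6 lists open problems.

## 2 Preliminaries

Logarithms are to base two unless written $\ln$. We put $[K]:=\{1,\dots,K\}$ and $e(\theta):=\exp(2\pi\mathrm i\theta)$. Shannon and von Neumann entropies are both denoted by $H$, and differential entropy by $h$.

For a continuous random vector $Y$ and a classical-quantum system $Q$ with finite dimensional quantum part, let $h(Y|Q):=h(Y)-I(Y:Q)$. We freely use the chain rule, data processing and strong subadditivity [24]. They extend to this setting by quantising the continuous variables.

**Definition 1.** A *Gaussian network* has transmitters $j$ with $t_j$ antennas, receivers $i$ with $r_i$ antennas, and a real block matrix $G=(G_{ij})$ known to everyone. In each use, receiver $i$ obtains
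$$Y_i=\sum_jG_{ij}X_j+Z_i,$$
where all noise coordinates are independent standard Gaussians. There are $K$ messages, and message $a$ goes from transmitter $j(a)$ to receiver $i(a)$.

In the *reciprocal network* $G^\top$, terminal $i$ transmits $X'_i$, terminal $j$ obtains $Y'_j=\sum_iG_{ij}^\top X_i'+Z'_j$, and message $a$ goes from $i(a)$ to $j(a)$.

A *linear deterministic network* is defined likewise over $\mathbb Z_q$, with no noise.

The interference channel is the case $i(a)=j(a)=a$. The definition also covers X channels and cellular uplinks and downlinks. For $n$ uses of the network we still write the noiseless output as $Gx$.

**Definition 2.** An $(n,(M_a),\epsilon)$ *code* at power $P$ consists of the following.

1. A state $\psi$ on finite dimensional systems $A_j$ and $B_i$, held by the transmitters and the receivers respectively.
2. For each transmitter $j$ and each value $m^j$ of its messages, a POVM $\{\Lambda^j_{x_j|m^j}\}$ on $A_j$. Its finitely many outcomes are channel inputs $x_j\in\mathbb R^{nt_j}$ with $\|x_j\|^2\le nt_jP$.
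3. For each receiver $i$, a POVM $\{D^i_{\hat m^i|y_i}\}$ on $B_i$ that depends measurably on $y_i$. Its outcome is the receiver's guess for its messages.

For independent uniform messages $m_a\in\mathbb Z_{M_a}$, the probability that some guess is wrong must be at most $\epsilon$. For a linear deterministic network, the inputs lie in $\mathbb Z_q^{nt_j}$ and there is no power constraint.

The capacity region $\mathcal C_{\rm ent}(G,P)$ is the closure of the set of non-negative tuples $(R_a)$ for which there are codes with $n\to\infty$, $\epsilon\to0$ and $\liminf\frac1n\log M_a\ge R_a$.

We write $\mathcal C_{\rm ind}$ when $\psi$ must have the form $\bigotimes_j\psi_j^{A_jE_j}$, where each $E_j$ is divided arbitrarily among the receivers. We call this *independent entanglement*. It includes cis and trans entanglement used together. We write $\mathcal C_0$ when there is no shared state. Thus $\mathcal C_0\subseteq\mathcal C_{\rm ind}\subseteq\mathcal C_{\rm ent}$. Shared randomness changes none of these regions, because its best value can be fixed.

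The corresponding DoF regions $\mathcal D_0(G)$, $\mathcal D_{\rm ind}(G)$ and $\mathcal D_{\rm ent}(G)$ consist of the limits of $R(P)/(\frac12\log P)$ as $P\to\infty$, where $R(P)$ lies in the capacity region. The *total DoF* is the supremum of $\sum_ad_a$ over the DoF region. The *symmetric DoF* is the supremum of $\min_ad_a$.

**Fact 1.** *Allowing separable Hilbert spaces and a continuum of inputs does not enlarge $\mathcal C_{\rm ent}$.*

**Proof:** Round each input coordinate towards zero on a fine grid. This respects the power constraint, leaves finitely many inputs, and changes the output distribution arbitrarily little. Then approximate $\psi$ in trace norm by a state supported on finite dimensional local subspaces, and compress the POVMs to these subspaces. □

The next fact is the usual method of treating interference as noise.

**Fact 2.** *Consider a memoryless channel with finite classical inputs $\mu_1,\dots,\mu_K$ and finite dimensional quantum outputs. Let $Q_{(a)}$ be the output of the terminal that wants message $a$. Then all rates $R_a<I(\mu_a:Q_{(a)})$, evaluated for independent uniform inputs, are simultaneously achievable. Any of the rates may instead be zero.*

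**Proof:** Identify each input alphabet with a cyclic group, and add independent, uniform, shared dithers to all input symbols. Message $a$ then sees a memoryless classical-quantum channel that does not depend on the other codewords. Its output is $Q_{(a)}$ together with the dither of $a$, and its Holevo information for a uniform input is $I(\mu_a:Q_{(a)})$. Apply the Holevo-Schumacher-Westmoreland theorem [24] to each message. A terminal wanting several messages decodes them in turn, which the gentle measurement lemma [24] permits. Finally apply the union bound and fix the dithers. □

**Fact 3** ([25]). *Suppose two states on $UQ$ satisfy $\frac12\|\rho-\sigma\|_1\le\delta\le1$, and $U$ has dimension $M$. Then their conditional entropies $H(U|Q)$ differ by at most $2\delta\log M+2$.*

Define $g(x):=(x+1)\log(x+1)-x\log x$. The last fact expresses that thermal states maximise entropy at a given mean photon number.

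**Fact 4** ([26]). *The coherent states $|z\rangle_{\rm coh}$, $z\in\mathbb R^D$, have inner products $\exp(-\|z-z'\|^2/2)$. Any mixture of such states with $\|z\|^2\le D\nu$ has entropy at most $Dg(\nu)$.*

## 3 The reversal lemma and the splitting lemma

We first describe the coherent version of a code. Fix an $(n,(M_a),\epsilon)$ code for a Gaussian or linear deterministic network. By enlarging one share we may assume that $\psi$ is pure. Let $\mathcal M:=\prod_a\mathbb Z_{M_a}$. For $\mu\in\mathcal M$, put
$$\chi_\mu(m):=\prod_ae(\mu_am_a/M_a),\qquad|\tilde\mu\rangle:=|\mathcal M|^{-1/2}\sum_m\chi_\mu(m)|m\rangle=\bigotimes_a|\tilde\mu_a\rangle .$$
The register of message $a$ is placed at transmitter $j(a)$.

Transmitter $j$ has the isometry
$$V_j:\ |m^j\rangle|\phi\rangle^{A_j}\mapsto\sum_{x_j}|m^j\rangle|x_j\rangle\,(\Lambda^j_{x_j|m^j})^{1/2}|\phi\rangle^{A_j}.$$
Call its finite dimensional output system $Q_j$, and let $V:=\bigotimes_jV_j$.

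The channel is represented by the isometry $W:|x\rangle\mapsto|x\rangle|\gamma_x\rangle$, where $\gamma_x(y):=p(y|x)^{1/2}$ is the square root of its transition density. The register $Y_i$ is placed at receiver $i$. In the Gaussian case its Hilbert space is $L^2(\mathbb R^{nr_i})$. Define
$$|\Omega_\mu\rangle:=WV\big(|\tilde\mu\rangle\otimes|\psi\rangle\big).\tag{1}$$

**Lemma 1 (Reversal lemma).** *For each $\mu$, every receiver $i$ has a quantum channel on $Y_iB_i$, depending only on the $\mu_a$ with $i(a)=i$, with the following property. The state $\omega_\mu$ obtained by applying these channels to $\Omega_0$ satisfies*
$$\langle\Omega_\mu|\omega_\mu|\Omega_\mu\rangle\ge1-4\epsilon .$$

**Proof:** Let $U_i$ be the operator that is diagonal in $y_i$ and acts on $B_i$ as
$$\sum_{\hat m^i}\Big(\prod_{a:\,i(a)=i}e(\mu_a\hat m_a/M_a)\Big)D^i_{\hat m^i|y_i}.$$
For each $y_i$ this is a compression of a unitary, by Naimark's theorem. Hence $\|U_i\|\le1$. Receiver $i$ applies the channel with Kraus operators $U_i$ and $(\mathbb 1-U_i^\dagger U_i)^{1/2}$.

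The vector $\Omega_\mu$ arises from $\Omega_0$ by multiplying the component with messages $m$ by $\chi_\mu(m)$. The operator $U:=\bigotimes_iU_i$ preserves $m$, $x$ and $y$. Therefore
$$\langle\Omega_\mu|U|\Omega_0\rangle=\mathbf E\,[\chi_\mu(\hat m-m)],$$
where the expectation is over an ordinary run of the code. The real part of this is at least $1-2\epsilon$.

Since $\omega_\mu\ge U|\Omega_0\rangle\langle\Omega_0|U^\dagger$, the required overlap is at least $(1-2\epsilon)^2\ge1-4\epsilon$ when $\epsilon\le1/2$. For larger $\epsilon$ the claim is trivial. □

Informally, the receivers know the old messages, so they can imprint phases that appear on the transmitters' registers.

We now turn to outer bounds. Fix a code with independent entanglement for a single antenna Gaussian interference channel, and let $E:=E_1\cdots E_K$. After encoding, the systems $(m_j,X_j,E_j)$ for different $j$ are in tensor product.

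A *form* is a linear combination $U=\sum_jc_jX_j$. Its *weight* is $w(U):=\sum_jc_j^2$. Forms are *disjoint* if no user occurs in two of them. Let $Z$ be an independent standard Gauss vector in $\mathbb R^n$. For disjoint forms $U,V$ define
$$F(U):=h(U+Z|E)-h(Z),\qquad F(U|V):=F(U+V)-F(V).$$
Part 3 of the next lemma is the submodularity of the entropy of independent sums [27], with quantum side information added.

**Lemma 2.** *Let $U,V,W$ be disjoint forms. Then:*

1. $F(0)=0$ *and* $F(U)\le\frac n2\log(1+w(U)P)$;
2. $F(U|V)=I(U:U+V+Z|E)\ge0$;
3. $F(U|V+W)\le F(U|V)$;
4. *for every user $i$,* $\ \ell_i:=(1-\epsilon)\log M_i-1\le F\big(G_{ii}X_i\,\big|\sum_{j\ne i}G_{ij}X_j\big)$.

**Proof:** The inputs are independent, so the covariance matrix of $U$ has trace at most $nw(U)P$. Part 1 now follows from $h(U+Z|E)\le h(U+Z)$ and the maximum entropy property of Gaussians.

The product structure gives $h(U+V+Z|U,E)=h(V+Z|U,E)=h(V+Z|E)$. This proves Part 2.

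For Part 3, data processing gives
$$I(U:U+V+W+Z|E)\le I(U:U+V+Z,\,W|E)=I(U:U+V+Z|E).$$
The equality holds because $W$, together with the systems $E_j$ of its users, is in tensor product with everything else that appears.

For Part 4, note that $E$ is independent of $m_i$. Fano's inequality therefore gives
$$\ell_i\le I(m_i:Y_i|E)\le h(Y_i|E)-h(Y_i|m_i,X_i,E).$$
By the product structure, the last entropy equals $h(\sum_{j\neq i}G_{ij}X_j+Z|E)$. □

**Lemma 3 (Splitting lemma).** *Let $U_1,\dots,U_k$ be disjoint forms and let $\lambda$ be a positive integer. Then*
$$\sum_{i=1}^kF\Big(\lambda U_i\,\Big|\sum_{j\ne i}U_j\Big)\le\frac{\lambda^2n}2\log\Big(1+P\sum_{j=1}^kw(U_j)\Big).$$

**Proof:** For $A\subseteq[k]$, write $U_A:=\sum_{j\in A}U_j$ and $f(A):=F(\sqrt\lambda\,U_A)$. Let $\Delta_i$ be the $i$th term on the left.

Fix $i$, and divide $[k]\setminus\{i\}$ into $\lambda$ possibly empty sets $B_1,\dots,B_\lambda$. With independent standard Gaussian vectors $Z_l$, define
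$$W_l:=U_i+U_{B_l}+\lambda^{-1/2}Z_l,\qquad l\in[\lambda].$$
Their sum is $\lambda U_i+\sum_{j\ne i}U_j$ plus standard Gaussian noise. By Lemma 2(2) and data processing,
$$\Delta_i\le h(W_1\cdots W_\lambda|E)-h(W_1\cdots W_\lambda|U_i,E).$$
The first entropy is at most $\sum_lh(W_l|E)$. By the product structure, the second equals $\sum_lh(U_{B_l}+\lambda^{-1/2}Z_l|E)$. Scaling all these variables by $\sqrt\lambda$ gives
$$\Delta_i\le\sum_{l=1}^\lambda\big(f(B_l\cup\{i\})-f(B_l)\big).$$

Now assign each index other than $i$ to one of the sets $B_l$, independently and uniformly. Let $A$ be a random subset of $[k]$ containing each index independently with probability $1/\lambda$. Each $B_l$ is distributed as $A\setminus\{i\}$, and this set is independent of the event $i\in A$. Averaging the last inequality gives
$$\Delta_i\le\lambda\,\mathbf E\big[f(A\cup\{i\})-f(A\setminus\{i\})\big]=\lambda^2\,\mathbf E\big[\mathbf 1_{i\in A}\,(f(A)-f(A\setminus\{i\}))\big].$$

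For $i\in A$, Lemma 2(3) gives $f(A)-f(A\setminus\{i\})\le f(A\cap[i])-f(A\cap[i-1])$. Summed over $i\in A$, the right side telescopes to $f(A)$. Hence $\sum_i\Delta_i\le\lambda^2\,\mathbf Ef(A)$.

Finally, $\mathbf E\,w(\sqrt\lambda\,U_A)=\sum_jw(U_j)$. Lemma 2(1) and Jensen's inequality complete the proof. □

## 4 Reciprocal networks

We begin with linear deterministic networks, where reversal costs no rate. The result of [3] reverses linear codes. The following theorem reverses any code, at the price of entanglement.

**Theorem 1 (One-shot reciprocity, deterministic case).** *Suppose a linear deterministic network $G$ has an entanglement assisted $(n,(M_a),\epsilon)$ code. Then $G^\top$ has an entanglement assisted $(n,(M_a),4\epsilon)$ code.*

**Proof:** The terminals share the state $\Omega_0$ of Equation (1). Let $\mu$ be the tuple of new messages.

**Encoding:** Terminal $i$ applies its channel from Lemma 1. It then measures $Y_i$ in the Fourier basis of $\mathbb Z_q^{nr_i}$ and transmits the outcome $\eta_i$.

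**Decoding:** Terminal $j$ receives $(G^\top\eta)_j$ and multiplies $|x_j\rangle$ by $e((G^\top\eta)_j\cdot x_j/q)$. It then measures the orthogonal projections $V_j(|\tilde\mu^j\rangle\langle\tilde\mu^j|\otimes\mathbb 1)V_j^\dagger$, where $\mu^j$ ranges over the values of its messages. On their orthogonal complement it guesses arbitrarily.

**Error probability:** Suppose first that the state before the Fourier measurements is exactly $\Omega_\mu$. There the output registers contain $|Gx\rangle$. The outcome $\eta$ therefore leaves the state $V(|\tilde\mu\rangle\otimes|\psi\rangle)$, with its component $x$ multiplied by
$$e(-\eta\cdot Gx/q)=\prod_je\big(-(G^\top\eta)_j\cdot x_j/q\big).$$
The decoders remove this phase and recover $\mu$ with certainty.

Thus the POVM element describing success fixes $\Omega_\mu$, and so it dominates $|\Omega_\mu\rangle\langle\Omega_\mu|$. By Lemma 1, it accepts the true state $\omega_\mu$ with probability at least $1-4\epsilon$. □

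In the Gaussian case, noise and power exchange roles. The old noise determines the power of the new inputs. The old power constraint limits the damage that the new noise can do.

**Theorem 2 (Reciprocity within one bit).** *Let $G$ be a Gaussian network and let $P,P'>0$. If $(R_a)\in\mathcal C_{\rm ent}(G,P)$, then $(R'_a)\in\mathcal C_{\rm ent}(G^\top,P')$, where*
$$R'_a:=\max\Big\{0,\ R_a-t_{j(a)}\,g\Big(\frac P{4P'}\Big)\Big\}.$$
*For $P'=P$, the loss per antenna is at most $g(1/4)<0.91$. In particular, $\mathcal D_{\rm ent}(G)=\mathcal D_{\rm ent}(G^\top)$.*

**Proof:** Since the regions are closed, we may take a sequence of $(n,(M_a),\epsilon)$ codes achieving $(R_a)$. Fix $0<\alpha<2\sqrt{P'}$. From each code we build a block protocol for $n$ uses of $G^\top$, and then apply an outer code.

**Prior entanglement:** For each block the terminals share a copy of $\Omega_0$. Terminal $i$ holds $Y_iB_i$ and terminal $j$ holds $Q_j$. Fact 1 allows the infinite dimensional registers.

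**Encoding:** Let $\mu\in\mathcal M$ be the tuple of block inputs. Terminal $i$ applies its channel from Lemma 1. It then applies the unitary Fourier transform with kernel proportional to $\exp(-\mathrm i\eta_i\cdot y_i)$ to $Y_i$, and measures to obtain $\eta_i\in\mathbb R^{nr_i}$. It transmits $\alpha\eta_i$ if $\|\alpha\eta_i\|^2\le nr_iP'$, and zero otherwise.

**Decoding:** On receiving $y'_j$, terminal $j$ applies the unitary $|x_j\rangle\mapsto\exp(\mathrm i\,y'_j\cdot x_j/\alpha)|x_j\rangle$. It keeps $Q_j$ for the outer decoder.

**The ideal run:** Suppose that the state before the Fourier transforms is $\Omega_\mu$, and that $\alpha\eta_i$ is always transmitted. We have $\gamma_x(y)\propto\exp(-\|y-Gx\|^2/4)$, and hence
$$\hat\gamma_x(\eta)=\exp(-\mathrm i\,\eta\cdot Gx)\,\hat\gamma_0(\eta),\qquad|\hat\gamma_0(\eta)|^2\propto\exp(-2\|\eta\|^2).$$
So the coordinates of $\eta$ are independent Gaussians of variance $1/4$. Given $\eta$, the remaining state is $V(|\tilde\mu\rangle\otimes|\psi\rangle)$, with its component $x$ multiplied by $\prod_j\exp(-\mathrm i(G^\top\eta)_j\cdot x_j)$.

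Terminal $j$ receives $y'_j=\alpha(G^\top\eta)_j+z'_j$. Its correction therefore leaves only the phase $\exp(\mathrm i\,z_j'\cdot x_j/\alpha)$. Averaged over the noise, this is a local dephasing channel $\mathcal N_j$ on $Q_j$, acting by
$$|x_j\rangle\langle\bar x_j|\mapsto\exp\Big(-\frac{\|x_j-\bar x_j\|^2}{2\alpha^2}\Big)|x_j\rangle\langle\bar x_j|.\tag{2}$$
Note that $G$ no longer appears.

Fix a message $a$ and put $j:=j(a)$. Let all block inputs be independent and uniform. Given $\mu_a$, terminal $j$ holds $\mathcal N_j(\rho_{\mu_a})$, where
$$\rho_{\mu_a}:=V_j\big(|\tilde\mu_a\rangle\langle\tilde\mu_a|\otimes\pi\otimes\psi^{A_j}\big)V_j^\dagger$$
and $\pi$ is maximally mixed on the other message registers at $j$. The states $\rho_{\mu_a}$ have orthogonal supports. Their average $\bar\rho$ therefore satisfies
$$H(\bar\rho)-\mathbf E\,H(\rho_{\mu_a})=\log M_a.\tag{3}$$

Since $\mathcal N_j$ is a mixture of unitaries,
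$$H(\mathcal N_j(\bar\rho))\ge H(\bar\rho).\tag{4}$$

By Equation (2) and Fact 4, the map $|x_j\rangle\mapsto|x_j\rangle|x_j/\alpha\rangle_{\rm coh}$ is an isometric extension of $\mathcal N_j$. On any input, the environment ends in a mixture of coherent states with $\|x_j/\alpha\|^2\le nt_jP/\alpha^2$. Its entropy is thus at most $nt_jg(P/\alpha^2)$. The Araki-Lieb inequality gives
$$H(\mathcal N_j(\rho_{\mu_a}))\le H(\rho_{\mu_a})+nt_jg(P/\alpha^2).\tag{5}$$

Combining (3), (4) and (5), the ideal run satisfies
$$I(\mu_a:Q_j)\ge\log M_a-nt_jg(P/\alpha^2).$$

**Error probability:** Lemma 1 shows that $\omega_\mu$ is within trace distance $2\sqrt\epsilon$ of $\Omega_\mu$. Let $p_n$ be the probability that some terminal exceeds its power in the ideal run. Since $\alpha^2/4<P'$, the law of large numbers gives $p_n\to0$.

For every $\mu$, the true and ideal outputs are within trace distance $\delta_n:=2\sqrt\epsilon+p_n$, which tends to zero. By Fact 3, for large $n$ the true block protocol satisfies
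$$I(\mu_a:Q_{j(a)})\ge(1-2\delta_n)\log M_a-nt_{j(a)}g(P/\alpha^2)-2$$
for every $a$.

Independent blocks form a memoryless channel with inputs $\mu_a$ and finite dimensional outputs $Q_j$. Every block obeys the power constraint. Fact 2 supplies outer codes with vanishing error at these rates per block. Dividing by $n$, and letting first $n\to\infty$ and then $\alpha\to2\sqrt{P'}$, proves the rate claim.

Applying this claim to both $G$ and $G^\top$ gives the equality of the DoF regions. □

**Remark:** The constant $g(1/4)$ cannot be replaced by anything below $1/4$. The multiple access channel $Y=X_1+X_2+Z$ achieves sum rate $\frac12\log(1+2P)$. In its reciprocal, neither receiver's error probability changes if the two noises are made equal. Both messages are then decodable from one channel output and the receivers' shares, and those shares are independent of the messages. So the sum rate is at most $\frac12\log(1+P)$ with any entanglement. The difference between the two sum rates tends to $1/2$.

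## 5 Interference channel

All channels in this section are Gaussian interference channels with one antenna per terminal. We first check that the pairwise bound of Høst-Madsen and Nosratinia [28] survives arbitrary entanglement. It provides the benchmark of $1/2$ DoF per user.

**Lemma 4.** *If $u\ne v$ and $G_{vu}\ne0$, then $d_u+d_v\le1$ on $\mathcal D_{\rm ent}(G)$.*

**Proof:** Choose $0<\sigma\le1$ with $\sigma|G_{uu}|\le|G_{vu}|$, and put $\tilde Y:=G_{vv}X_v+G_{vu}X_u+\sigma Z$. Let $Q$ consist of all the receivers' shares and the inputs of all transmitters other than $u$ and $v$.

Receiver $v$ can be simulated from $(\tilde Y,Q)$ by adding known terms and fresh noise. Receiver $u$ can be simulated from $(\tilde Y,Q,X_v)$ in the same way, after rescaling. Local measurements cannot signal, so $Q$ is independent of $m_v$, and $(Q,m_v,X_v)$ is independent of $m_u$. Fano's inequality gives
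$$
\begin{aligned}
(1-\epsilon)\log(M_uM_v)-2&\le I(m_vX_v:\tilde Y|Q)+I(m_u:\tilde Y|Q\,m_vX_v)\\
&\le h(\tilde Y)-h(\sigma Z)\\
&\le\frac n2\log\big(1+(|G_{vv}|+|G_{vu}|)^2P/\sigma^2\big).
\end{aligned}
$$
The lemma follows. □

Both inner bounds below use integer inputs, for which the noise costs only a constant. Suppose the noiseless output $Y^0$ is an integer. Let $\bar Y$ be the received value, rounded to the nearest integer and reduced modulo $N$. Then $Y^0\bmod N$ is determined by $\bar Y$ and the rounded noise. Hence, for any discrete variable $u$,
$$I(u:\bar Y)\ge I(u:Y^0\bmod N)-c_0,\tag{6}$$
where $c_0<\infty$ is the entropy of a rounded standard Gaussian.

We now show that Theorem 2 is false without entanglement. Take a complete $k$-ary tree with $L$ levels and place one user at each vertex. One may think of the vertices as nested cells. The *downlink* $G$ is
$$Y_v=\lambda X_v+\sum_{u\text{ a proper ancestor of }v}X_u+Z_v.$$
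Its reciprocal is the *uplink* $G^\top$, in which the sum runs over the proper descendants of $v$.

**Theorem 3 (Failure of unassisted reciprocity).** *Let $L,b,k\ge2$ be integers and let $\lambda:=Lb$.*

1. *Without entanglement, the symmetric DoF of the downlink is at least $\frac{\log b}{2\log\lambda}$.*
2. *With independent entanglement, and hence also without entanglement, the symmetric DoF of the uplink is at most $\frac1L+\frac{\lambda^2}k$.*
3. *With unrestricted entanglement, the symmetric DoF of the uplink lies between $\frac{\log b}{2\log\lambda}$ and $\frac12$.*

*For $\lambda=L^L$ and $k=L\lambda^2$, the lower bound equals $\frac12-\frac1{2L}$ and the bound in Part 2 equals $\frac2L$.*

**Proof:**

**Inner bound:** Let $T:=\lfloor\log P/(4\log\lambda)\rfloor$ and $N:=\lambda^{2T}\le\sqrt P$. User $v$ sends
$$X_v=\sum_{l=0}^{T-1}x_{v,l}\lambda^{2l},$$
with independent uniform digits $x_{v,l}\in\{0,\dots,b-1\}$.

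A vertex has at most $L-1$ proper ancestors. In each position, their digits therefore add up to less than $\lambda$, and no carries occur. The noiseless output at $v$ is less than $N$, and its base $\lambda$ digits in the odd positions are the $x_{v,l}$.

By Equation (6) and Fact 2, all users achieve rate $T\log b-c_0$. This proves Part 1. Part 3 follows from Part 1, Theorem 2 and Lemma 4.

**Outer bound:** Fix an uplink code with independent entanglement, and let $K$ be the number of vertices. Let $S_v$ be the sum of the inputs in the subtree rooted at $v$, including $X_v$.

Consider an internal vertex $v$. For a child $c$ of $v$, let $T_c$ be the sum of $S_{c'}$ over the other children $c'$. Lemma 3, applied to the $k$ forms $S_c$, shows that some child $c$ satisfies
$$F(\lambda S_c|T_c)\le\beta:=\frac{\lambda^2n}{2k}\log(1+KP).$$
For this child,
$$
\begin{aligned}
\ell_v&\le F(\lambda X_v|S_c+T_c)\\
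&\le F(\lambda X_v|T_c)\\
&\le F(\lambda X_v+\lambda S_c|T_c)\\
&=F(\lambda S_c|T_c)+F(\lambda X_v|\lambda S_c+T_c)\\
&\le\beta+F(\lambda X_v|\lambda S_c)\\
&\le\beta+F(\lambda S_v)-F(\lambda S_c).
\end{aligned}
$$
The five inequalities use Parts 4, 3, 2, 3 and 2 of Lemma 2, in that order. At a leaf, Lemma 2(4) gives $\ell_v\le F(\lambda S_v)$.

Start at the root and repeatedly move to the chosen child. This produces a path $v_1,\dots,v_L$ along which the bounds telescope. Using Lemma 2(1) at the root,
$$\sum_{l=1}^L\ell_{v_l}\le F(\lambda S_{v_1})+(L-1)\beta\le\Big(1+\frac{L\lambda^2}k\Big)\frac n2\log(1+\lambda^2KP).$$
Every rate tuple in $\mathcal C_{\rm ind}(G^\top,P)$ therefore satisfies
$$\min_vR_v\le\Big(\frac1L+\frac{\lambda^2}k\Big)\frac12\log(1+\lambda^2KP).$$
This proves Part 2. □

The asymmetry has a simple source. Many receivers can hear one set of digits at no extra cost, but the digits of many transmitters produce carries when they are added.

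Entanglement can also suppress carries in a channel that is its own reciprocal. The *symmetric interference channel* is
$$Y_i=\lambda X_i+\sum_{j\ne i}X_j+Z_i,\qquad i\in[K].$$

**Theorem 4 (Symmetric interference channel).** *Let $K\ge2$ and $\lambda\ge3$ be integers.*

1. *With independent entanglement, and hence also without entanglement, all achievable rates satisfy*
$$\sum_iR_i\le\frac{\lambda^2}2\log(1+KP).$$
*So the total DoF is at most $\lambda^2$ for every $K$.*
2. *With entanglement among the transmitters alone, all users simultaneously achieve*
$$d(\lambda):=\max\Big\{\frac{\cos^4(\pi/\lambda)}{4\ln(\lambda-1)},\ \frac12-\frac1{\ln(\lambda-1)}\Big\}\ge\frac1{45}$$
*degrees of freedom.*
3. *With unrestricted entanglement, the total DoF is at most $K/2$.*

**Proof:** Part 1 follows from Lemma 2(4) and from Lemma 3 with $U_i=X_i$. Part 3 follows by summing Lemma 4 over all pairs. We prove Part 2.

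Put $b:=\lambda-1$, $T:=\lfloor\log P/(4\log b)\rfloor$ and $N:=b^{2T}\le\sqrt P$. Define
$$\mathcal U:=\Big\{\sum_{l=0}^{T-1}\xi_lb^{2l}:\ \xi_l\in\{0,\dots,b-1\}\Big\}.$$
Every integer in $[0,N)$ has a unique representation $u+bv$ with $u,v\in\mathcal U$.

**Prior entanglement:** For $0\le s\le b-1$, let $a_s:=\sqrt{2/\lambda}\,\sin(\pi(s+1)/\lambda)$. This is the top eigenvector of the adjacency matrix of a path on $b$ vertices. Its entries are positive, and
$$\sum_{s=0}^{b-1}a_s^2=1,\qquad\sum_{s=0}^{b-2}a_sa_{s+1}=\cos(\pi/\lambda).\tag{7}$$
For $\xi\in\mathcal U$, let $a(\xi):=\prod_la_{\xi_l}$. For each channel use, the transmitters share a fresh copy of
$$\sum_{\xi\in\mathcal U}a(\xi)\,|\xi\rangle^{\otimes K}.$$

**Encoding:** For an integer $x$, let $|\phi_x\rangle:=b^{-T/2}\sum_{\xi\in\mathcal U}e(\xi x/N)|\xi\rangle$. We claim that for each fixed $u$, the vectors $\phi_{u+bv}$ with $v\in\mathcal U$ form an orthonormal basis. Indeed,
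$$\langle\phi_{u+bv'}|\phi_{u+bv}\rangle=\prod_{l=0}^{T-1}\Big(\frac1b\sum_{s=0}^{b-1}e\big(sb^{2l+1}(v-v')/N\big)\Big).$$
If $v\ne v'$, their lowest differing digit gives $v-v'=b^{2p}c$, with $0\le p<T$ and $c$ not divisible by $b$. The factor with $l=T-1-p$ is then $\frac1b\sum_se(sc/b)=0$. This proves the claim.

To send a symbol $u_j\in\mathcal U$, transmitter $j$ measures its share in the basis belonging to $u_j$. It obtains an outcome $v_j$ and transmits $X_j:=u_j+bv_j$. This obeys the power constraint.

**Distribution of the inputs:** Let the symbols $u_j$ be independent and uniform. Then
$$\Pr[X_1=x_1,\dots,X_K=x_K]=N^{-K}\,\kappa(x_1+\dots+x_K),\qquad\kappa(s):=\Big|\sum_{\xi\in\mathcal U}a(\xi)e(\xi s/N)\Big|^2.$$
Let $S:=\sum_jX_j\bmod N$, and fix a user $i$. The function $\kappa$ has period $N$, and $K\ge2$. It follows that $X_i$ is uniform on $\mathbb Z_N$, and that $S$ is independent of $X_i$ with distribution $\kappa/N$. Thus $u_i$, $v_i$ and $S$ are independent.

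For $0\le l<T$, expanding $\kappa$ gives
$$\mathbf E\,e(S/b^{2l+2})=\sum_{\xi'-\xi\,\equiv\,b^{2(T-1-l)}\ (\mathrm{mod}\ N)}a(\xi)a(\xi')\ \ge\ \cos(\pi/\lambda).\tag{8}$$
To see the inequality, note that all terms are positive. Keep only the pairs in which $\xi'$ arises from $\xi$ by raising the digit $\xi_{T-1-l}$ by one, and use Equation (7). The bound (8) does not depend on $K$.

**Decoding:** Receiver $i$ rounds its output and reduces it modulo $N$. We apply Fact 2 to the resulting classical channel with inputs $u_j$. Modulo $N$, the noiseless output is
$$Y^0=bX_i+S=bu_i+V,\qquad V:=b^2v_i+S.$$
From here on, entropies are measured in nats. We have $H(Y^0)\ge H(Y^0|S)=\ln N-\ln b$ and $H(Y^0|u_i)=H(V)$. Define
$$H_l:=H\big(V\bmod b^{2l+2}\ \big|\ V\bmod b^{2l}\big),\qquad D_l:=2\ln b-H_l .$$
The chain rule gives $H(V)=\sum_lH_l$, and therefore
$$I(u_i:Y^0)\ge\sum_{l=0}^{T-1}D_l-\ln b.\tag{9}$$

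**Rate:** It remains to bound $D_l$ from below. The fractional part of $v_i/b^{2l}$ lies between $0$ and $(b-1)/(b^2-1)=1/\lambda$. Hence $|\mathbf E\,e(v_i/b^{2l})|\ge\cos(\pi/\lambda)$. By independence and Equation (8),
$$|\mathbf E\,e(V/b^{2l+2})|\ge\cos^2(\pi/\lambda).$$
We can therefore choose a constant $\tau_l$ such that the representative $\theta\in[-\frac12,\frac12)$ of $V/b^{2l+2}-\tau_l$ modulo one satisfies
$$\mathbf E\cos2\pi\theta\ge\cos^2(\pi/\lambda).\tag{10}$$
The variable $\theta$ determines $V\bmod b^{2l+2}$. Given $V\bmod b^{2l}$, it ranges over $b^2$ equally spaced points of the circle. We derive two bounds from this.

First, $D_l$ is the relative entropy between the true distribution of $V\bmod b^{2l+2}$ and the distribution in which its top two digits are resampled uniformly. Under the latter, $\cos2\pi\theta$ has mean zero. By Equation (10), the two distributions are at $\ell_1$-distance at least $\cos^2(\pi/\lambda)$. Pinsker's inequality gives
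$$D_l\ge\tfrac12\cos^4(\pi/\lambda).\tag{11}$$

Second, $1-\cos2\pi\theta\ge8\theta^2$. So Equation (10) gives $\mathbf E\,\theta^2\le\frac18\sin^2(\pi/\lambda)\le\pi^2/(8b^2)$. Over any grid of spacing $b^{-2}$, the sum of $\exp(-b^2\theta^2/2)$ is at most its maximum plus $b^2$ times its integral, which is $1+b\sqrt{2\pi}$. Gibbs' inequality now yields
$$H_l\le\frac{b^2}2\,\mathbf E\,\theta^2+\ln\big(1+b\sqrt{2\pi}\big)\le\frac{\pi^2}{16}+\ln b+\ln\big(\tfrac12+\sqrt{2\pi}\big)\le\ln b+2 .$$
Thus
$$D_l\ge\ln b-2.\tag{12}$$

Together, (11) and (12) say that $D_l\ge2d(\lambda)\ln b$. By Equations (6) and (9) and Fact 2, every user achieves $d(\lambda)\cdot\frac12\log P-O_\lambda(1)$ bits per channel use.

Finally we check that $d(\lambda)\ge1/45$.

- For $\lambda=3$, the first term in the maximum is $1/(64\ln2)>1/45$.
- For $4\le\lambda\le10$, the first term is at least $1/(16\ln9)>1/45$.
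- For $\lambda\ge11$, the second term is at least $\frac12-1/\ln10>1/45$.

This completes the proof. □

**Remark:** A single active user gets one DoF without assistance, so Part 3 limits the gain from entanglement to a factor $K/2$. At $\lambda=3$, Parts 1 and 2 give a factor of at least $K/405$. As $\lambda\to\infty$, the assisted DoF per user tends to $1/2$ uniformly in $K$.

Theorems 3 and 4 use special gains, and for the total DoF this is unavoidable. By [15] and Lemma 4, almost every single antenna channel with $K\ge2$ has total DoF $K/2$, with or without entanglement. Theorem 2, in contrast, holds for all gains and all powers.

## 6 Conclusions

With entanglement among all terminals, every single hop Gaussian network with unicast messages is reciprocal to within one bit per message and real source antenna. Without entanglement, or with only the cis and trans entanglement considered in [8], even the DoF regions of a channel and its reciprocal can be far apart. On the symmetric interference channel with an integer gain ratio of at least three, entangled transmitters raise a bounded total DoF to one that grows linearly in the number of users.

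Several questions remain open. We do not know the exact assisted DoF of the symmetric channel for a fixed $\lambda\ge3$, and our scheme does not cover $\lambda=2$. The best constant in Theorem 2 at equal powers lies between $1/4$ and $g(1/4)$. Theorem 3 separates DoF regions, but it does not decide whether the unassisted total DoF is reciprocal.

The main open problem is to extend Theorem 2 to Gaussian networks with relays. There, dephasing at one step of the reversed protocol can raise the power needed at the next, and our argument does not control this effect.
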